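\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{separation}{Separation Theorem}

\newcommand{\hR}{\widehat R}
\newcommand{\one}{\mathbf 1}

\title[The Least Range of a Modular Function with Prescribed Minimizers]
{The Least Range of a Modular Function\\ with Prescribed Minimizers on a Distributive Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how small the range of a modular function on a distributive lattice can be if the function must vanish on a given nonempty proper decomposition-closed sublattice $Q$ and be at least $1$ elsewhere. The optimum over real-valued functions, when finite, is an integer. It equals the least number of $\{0,1\}$-valued modular functions with common zero set $Q$. It also equals the largest number of elements outside $Q$ into which one element can be split by repeated decompositions. For finite distributive lattices we show that the least number of distinct positive values lies within a factor of two of this optimum, and we find all possible pairs of the two numbers. Given the poset of join-irreducibles and a maximal chain of $Q$, the least range is computable in polynomial time, whereas the least number of values is NP-hard to compute. An example shows that integrality fails for modular lattices.
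\end{abstract}

\maketitle

\section{Introduction}

A modular function on a distributive lattice is an additive score, and its minimizers are the elements that the score selects. Alkan and Yildiz \cite{AY} show that the sets which can be selected from a finite distributive lattice are the decomposition-closed sublattices. We ask how long a scale is needed to select a given one. For which $k$ can it be done with the scores $0,1,\dots,k$? Would real scores give a better ratio between the range and the winning margin?

The answer comes from iterating the decompositions of \cite{AY}. If one of the four elements involved in a decomposition has score zero, then the score of the opposite element is the sum of the remaining two. An element that can be split in this way into $k$ unselected elements therefore has a score of at least $k$ times the margin. Our main result is that there is no other obstruction. In particular, real scores do no better than integer ones, and an optimal score is a sum of yes-or-no criteria, each of them modular. Dilworth's theorem is a special case.

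The proof shows that the number of parts into which an element splits is a supermodular function of the element, and then applies Frank's separation theorem. For finite lattices, the same analysis gives the exact relation between the shortest scale and the fewest distinct scores. These two can differ, and they behave differently computationally. Earlier work is discussed in Section~\ref{sec:closing}.

\section{Setup}

Let $S$ be a distributive lattice. We call $F:S\to\mathbb R$ \emph{submodular} if
\[
F(u)+F(v)\ge F(u\wedge v)+F(u\vee v)\qquad(u,v\in S),
\]
\emph{supermodular} if the reverse inequality holds, and \emph{modular} if both hold. In the terminology of \cite{AY}, the pair $u,v$ is a \emph{decomposition} of the interval $[u\wedge v,u\vee v]$, and a sublattice $Q$ is \emph{decomposition closed} if $u\wedge v,\,u\vee v\in Q$ implies $u,v\in Q$. A nonempty zero set of a nonnegative modular function is clearly such a sublattice.

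Throughout, $Q$ is a decomposition-closed sublattice with $\emptyset\ne Q\ne S$.

\begin{definition}
A modular function $F$ is \emph{admissible} if $F=0$ on $Q$ and $F\ge1$ on $S\setminus Q$. The \emph{least range} of $Q$ is
\[
\rho(Q):=\inf\Big\{\sup_{s\in S}F(s): F\text{ admissible}\Big\}.
\]
We write $\tau(Q)$ for the least integer $k$ such that $Q$ is the common zero set of $k$ modular functions $S\to\{0,1\}$. In both definitions, $\inf\emptyset=\infty$.
\end{definition}

For finite $S$, every modular function with minimizer set $Q$ becomes admissible after a shift and a rescaling. Thus $\rho(Q)$ is the best ratio of the range of such a function to the gap between its two lowest values.

\begin{definition}
An element $s$ \emph{splits} into $u,v$ if, for some $q\in Q$,
\[
\{u,v\}=\{s\wedge q,\ s\vee q\}\qquad\text{or}\qquad\{s,q\}=\{u\wedge v,\ u\vee v\}.
\]
Start from the list whose only term is $s$, and finitely often replace a term by two elements into which it splits. The \emph{splitting number} $\sigma_Q(s)$ is the supremum, over the lists so obtained, of the number of terms outside $Q$, counted with multiplicity. Put $\sigma(Q):=\sup_{s\in S}\sigma_Q(s)$.
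\end{definition}

\begin{proposition}\label{prop:easy}
Every admissible $F$ satisfies $F\ge\sigma_Q$. Moreover, $\sigma(Q)\le\rho(Q)\le\tau(Q)$.
\end{proposition}

\begin{proof}
If $s$ splits into $u,v$, then $F(u)+F(v)=F(s)+F(q)=F(s)$. Hence the sum of $F$ over the list never changes. Terms in $Q$ contribute $0$ to it and the others at least $1$. This gives $F\ge\sigma_Q$ and $\sigma(Q)\le\rho(Q)$. Finally, the sum of $k$ modular $\{0,1\}$-valued functions with common zero set $Q$ is admissible and at most $k$.
\end{proof}

\begin{theorem}\label{thm:main}
For every distributive lattice $S$, finite or infinite,
\[
\rho(Q)=\tau(Q)=\sigma(Q).
\]
In particular, $Q$ is the minimizer set of a modular function $S\to\{0,1,\dots,k\}$ if and only if $\sigma(Q)\le k$.
\end{theorem}

Appendix~\ref{app:counter} gives a finite modular lattice in which $\rho(Q)=7/2$. In a finite distributive lattice, the constant bound $k$ can be replaced by any submodular one.

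\begin{theorem}\label{thm:sandwich}
Let $S$ be finite.
\begin{enumerate}
\item[(a)] The function $\sigma_Q$ is the pointwise minimum of the admissible functions, and it is supermodular.
\item[(b)] Let $U$ be a submodular function on a sublattice $L$ of $S$. Some admissible $F$ satisfies $F\le U$ on $L$ if and only if $\sigma_Q\le U$ on $L$. If $U$ is integer valued, $F$ can be chosen integer valued.
\end{enumerate}
\end{theorem}

One may also disregard the spacing of the values and only count them. For finite $S$, let $\lambda(Q)$ be the least number of distinct positive values of an admissible function. Thus $\lambda(Q)+1$ is the least number of values of a modular function with minimizer set $Q$.

\begin{theorem}\label{thm:values}
If $S$ is finite, then either $\rho(Q)=\lambda(Q)=1$ or
\[
\tfrac12\rho(Q)+1\le\lambda(Q)\le\rho(Q).
\]
Every pair of positive integers allowed by this statement occurs for some finite $S$ and some $Q$. If $S$ is finite and $Q=\{\min S,\max S\}$, then $\lambda(Q)=\rho(Q)$.
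\end{theorem}

\begin{theorem}\label{thm:complexity}
Let a finite $S$ be given by its poset of join-irreducibles, and $Q$ by one of its maximal chains. Then $\rho(Q)$ can be computed in polynomial time, together with the weights of $\rho(Q)$ modular $\{0,1\}$-valued functions with common zero set $Q$. Deciding whether $\lambda(Q)$ is at most a given integer is coNP-hard.
\end{theorem}

Weights are defined in the next section, and Lemma~\ref{lem:blocks} shows that a maximal chain determines $Q$. A ten-element lattice with $\lambda(Q)<\rho(Q)$ is treated in Appendix~\ref{app:example}.

\section{Birkhoff Representation and Overview of Proof}

From now on $S$ is finite, except in the last step of the proof of Theorem~\ref{thm:main}. Let $R$ be its poset of join-irreducibles, and form $\hR$ by adjoining a new least element $\bot$ and a new greatest element $\top$. By Birkhoff's theorem \cite{Birkhoff},
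\[
s\longmapsto D_s:=\{\bot\}\cup\{r\in R:r\le s\}
\]
identifies $S$ with the lattice of nonempty proper downsets of $\hR$. For $g:\hR\to\mathbb R$ write $g(X)=\sum_{r\in X}g(r)$, and call $g$ a \emph{weight} if $g(\hR)=0$. The formula $F(s)=g(D_s)$ is a bijection between weights and modular functions, and $F$ is integer valued exactly when $g$ is. We call $g$ admissible if $F$ is.

Fix a maximal chain $q_0<q_1<\dots<q_N$ of $Q$. Put $E_n=D_{q_n}$, and also $E_{-1}=\emptyset$ and $E_{N+1}=\hR$. The difference posets
\[
P_n:=E_n\setminus E_{n-1}\qquad(0\le n\le N+1)
\]
partition $\hR$; we call them \emph{blocks}. A \emph{piece} is a nonempty proper downset of a block. If $Y$ is a downset of $P_n$ and $E_{n-1}\cup Y\ne\emptyset,\hR$, we write $\langle Y\rangle_n$ for the element of $S$ with downset $E_{n-1}\cup Y$. Connectedness and components refer to the comparability graph, and $c(W)$ is the number of components of $W$, with $c(\emptyset)=0$.

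We use the following theorem of Frank \cite{Frank}. Its last sentence is a form of Edmonds' intersection theorem \cite{Edmonds}; see \cite{Fujishige} for both results in this generality.

\begin{separation}
Let $\mathcal D,\mathcal E$ be families of subsets of a finite set $\Omega$, each closed under union and intersection and containing $\emptyset$ and $\Omega$. Let $p:\mathcal D\to\mathbb R$ be supermodular and $f:\mathcal E\to\mathbb R$ submodular, both vanishing at $\emptyset$ and $\Omega$. If $p\le f$ on $\mathcal D\cap\mathcal E$, then the polyhedron
\[
\{g\in\mathbb R^\Omega:\ g(D)\ge p(D)\ \ (D\in\mathcal D),\quad g(E)\le f(E)\ \ (E\in\mathcal E)\}
\]
is nonempty. If $p$ and $f$ are integer valued, each of its nonempty faces contains an integer vector.
\end{separation}

\medskip
\noindent\textit{Overview of the Proof.}
Admissibility can be checked block by block (Lemma~\ref{lem:blocks}). It is equivalent to a single inequality $g\ge p$, where $p$ is supermodular on a family of sets larger than $S$ (Lemma~\ref{lem:bound}). The larger family is what allows a lower bound to force vanishing on $Q$. On $S$ itself, three rounds of splitting attain $p$ (Lemma~\ref{lem:split}). Separation then gives an optimal integer function, which we break into two-valued ones (Lemma~\ref{lem:summands}). Compactness handles infinite lattices. Sections~\ref{sec:values} and~\ref{sec:complexity} prove Theorems~\ref{thm:values} and~\ref{thm:complexity}.

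\section{Lemma 1 (Blocks and Pieces)}

Parts (a) and (b) below are known \cite{AY,Stanley,Wagner}. We include the short argument.

\begin{lemma}\label{lem:blocks}
\leavevmode
\begin{enumerate}
\item[(a)] Every block is connected.
\item[(b)] An element $s$ lies in $Q$ if and only if $D_s$ is a union of blocks.
\item[(c)] A weight $g$ is admissible if and only if $g(P)=0$ for every block $P$ and $g(X)\ge1$ for every piece $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The blocks $P_0$ and $P_{N+1}$ are connected because they contain $\bot$ and $\top$. Suppose another block $P_n$ is the disjoint union of two nonempty downsets $X,X'$. Then $\langle X\rangle_n$ and $\langle X'\rangle_n$ decompose $[q_{n-1},q_n]$, so they lie in $Q$. This contradicts the maximality of the chain.

(b) If $s\in Q$, then $q_0\le s\le q_N$. For $1\le n\le N$, the element $(s\vee q_{n-1})\wedge q_n$ of $Q$ equals $q_{n-1}$ or $q_n$. Hence $D_s$ contains or misses each block.

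Conversely, let $D_s$ be a union of blocks. It contains $P_0$ and misses $P_{N+1}$, so the elements $s_n=s\wedge q_n$ satisfy $s_0=q_0$ and $s_N=s$. For $1\le n\le N$, either $s_n=s_{n-1}$, or $s_n$ and $q_{n-1}$ decompose $[s_{n-1},q_n]$. By induction every $s_n$ lies in $Q$.

(c) If $g$ is admissible, it vanishes on every $E_n$ and hence on every block. For a piece $X$ of $P_n$ we have $\langle X\rangle_n\notin Q$ by (b), so $g(X)=g(E_{n-1}\cup X)\ge1$. The converse follows from (b) and $g(D_s)=\sum_n g(D_s\cap P_n)$.
\end{proof}

\section{Lemma 2 (A Supermodular Lower Bound)}

For a nonempty downset $X$ of a block $P$, put $b(X):=c(P\setminus X)$. Let $\mathcal D$ be the family of sets $D\subseteq\hR$ such that $D\cap P$ is a downset of $P$ for every block $P$. It is closed under union and intersection, and it contains all blocks and all downsets of $\hR$. For $D\in\mathcal D$ define
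\[
p(D):=\max\Big\{\sum_i b(X_i):\ \{X_i\}\text{ is a partition of $D$ into nonempty downsets of blocks}\Big\},
\]
so that $p(\emptyset)=0$ and
\begin{equation}\label{eq:additive}
p(D)=\sum_n p(D\cap P_n).
\end{equation}

\begin{lemma}\label{lem:bound}
The function $p$ is supermodular. It equals $0$ on unions of blocks and is at least $1$ on all other members of $\mathcal D$. A weight $g$ is admissible if and only if $g(D)\ge p(D)$ for all $D\in\mathcal D$.
\end{lemma}

\begin{proof}
Fix a block $P$. For $W\subseteq P$, let $e(W)$ be the set of edges of the comparability graph inside $W$. Then $c(W)=|W|-\operatorname{rk}e(W)$, where $\operatorname{rk}$ is the rank function of the graphic matroid. We always have $e(W\cap W')=e(W)\cap e(W')$. For upsets we also have $e(W\cup W')=e(W)\cup e(W')$, since an upset containing the lower end of an edge contains both ends. Submodularity of the rank therefore gives, for downsets $X,X'$ of $P$,
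\begin{equation}\label{eq:components}
c(P\setminus X)+c(P\setminus X')\le c\big(P\setminus(X\cap X')\big)+c\big(P\setminus(X\cup X')\big).
\end{equation}

Now take optimal partitions of $D,D'\in\mathcal D$ and put all their parts in one list. Whenever two members intersect and neither contains the other, replace them by their intersection and union. By \eqref{eq:components} the sum of $b$ does not decrease, and each point remains covered equally often. The process stops because $\sum|X|^2$ increases. In the final list, one copy of each maximal member gives a partition of $D\cup D'$, and the remaining members partition $D\cap D'$. Thus $p$ is supermodular.

A block is connected, so it cannot be partitioned into two or more nonempty downsets. Hence $p(P)=b(P)=0$. A piece $X$ has $p(X)\ge b(X)\ge1$. With \eqref{eq:additive}, this proves the second assertion.

Let $g$ be admissible and let $X$ be a nonempty downset of $P$. For each component $C$ of $P\setminus X$, the set $P\setminus C$ is a piece. By Lemma~\ref{lem:blocks}(c),
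\[
g(X)=-\sum_C g(C)=\sum_C g(P\setminus C)\ge b(X).
\]
Summing over a partition gives $g\ge p$. Conversely, let a weight satisfy $g\ge p$. The numbers $g(P_n)$ are nonnegative and sum to $g(\hR)=0$, so they all vanish. Also $g\ge1$ on pieces, so $g$ is admissible.
\end{proof}

\section{Local to Global}

\subsection{Lemma 3 (Splitting Attains the Bound)}

\begin{lemma}\label{lem:split}
For every $s\in S$ we have $\sigma_Q(s)\ge p(D_s)$.
\end{lemma}

\begin{proof}
Fix an optimal partition of $D_s$ and put $Y_n=D_s\cap P_n$. We split $s$ in three rounds.

\emph{Separating the blocks.} Split $s$ into $s\wedge q_0$ and $s\vee q_0$. For $n=1,\dots,N$ in turn, split $s\vee q_{n-1}$ into $(s\vee q_{n-1})\wedge q_n$ and $s\vee q_n$. The resulting list is $\langle Y_0\rangle_0,\dots,\langle Y_{N+1}\rangle_{N+1}$.

\emph{Separating the parts.} Let $n\ge1$ and let $X,X'\subseteq Y_n$ be disjoint downsets of $P_n$. Then $\langle X\rangle_n$ and $\langle X'\rangle_n$ have meet $q_{n-1}$, so their join $\langle X\cup X'\rangle_n$ splits into them. Repeating this, we replace each $\langle Y_n\rangle_n$ with $Y_n\ne\emptyset$ by the elements $\langle X\rangle_n$, where $X$ runs over the parts contained in $Y_n$. Nothing is needed for $n=0$: every nonempty downset of $P_0$ contains $\bot$, so $Y_0$ is a single part.

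\emph{Separating the components.} Let $X\subseteq P_n$ be a part with $b(X)\ge1$, and suppose $n\le N$. If $W,W'$ are disjoint unions of components of $P_n\setminus X$, then $\langle P_n\setminus W\rangle_n$ and $\langle P_n\setminus W'\rangle_n$ have join $q_n$. Their meet $\langle P_n\setminus(W\cup W')\rangle_n$ therefore splits into them. Repeating this, we replace $\langle X\rangle_n$ by the $b(X)$ elements $\langle P_n\setminus C\rangle_n$, where $C$ runs over the components of $P_n\setminus X$. Nothing is needed for $n=N+1$: here $P_n\setminus X$ contains $\top$, so it is a single component.

Each $P_n\setminus C$ is a piece, so these elements lie outside $Q$ by Lemma~\ref{lem:blocks}(b). There are $\sum_X b(X)=p(D_s)$ of them.
\end{proof}

\subsection{Lemma 4 (Two-Valued Summands)}

\begin{lemma}\label{lem:summands}
Every modular function $S\to\{0,1,\dots,k\}$ is a sum of $k$ modular functions $S\to\{0,1\}$.
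\end{lemma}

This is an integer form of a theorem of Dobbertin \cite{Dobbertin}. Appendix~\ref{app:classical} gives a constructive proof.

\section{Global Assembly}\label{sec:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:sandwich}]
Let $U$ be submodular on a sublattice $L$, and suppose that $p(D_s)\le U(s)$ for all $s\in L$. Put
\[
\mathcal E=\{D_s:s\in L\}\cup\{\emptyset,\hR\},\qquad f(D_s)=U(s),\qquad f(\emptyset)=f(\hR)=0.
\]
The two added sets are comparable with all others, so $f$ is submodular. Also $p\le f$ on $\mathcal E\subseteq\mathcal D$. The Separation Theorem gives $g$ with $g\ge p$ on $\mathcal D$ and $g\le f$ on $\mathcal E$, integer valued if $U$ is. The two inequalities at $\hR$ show that $g$ is a weight. By Lemma~\ref{lem:bound}, its modular function $F$ is admissible, and $F\le U$ on $L$.

Apply this with $L=\{s\}$ and $U(s)=p(D_s)$. Proposition~\ref{prop:easy} and Lemma~\ref{lem:split} give
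\[
\sigma_Q(s)\le F(s)\le p(D_s)\le\sigma_Q(s).
\]
Consequently
\begin{equation}\label{eq:sigma}
\sigma_Q(s)=p(D_s)=\min\{F(s):F\text{ admissible}\}.
\end{equation}
Since $p$ is supermodular, this proves (a). The first paragraph now gives sufficiency in (b), and Proposition~\ref{prop:easy} gives necessity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:easy}, it is enough to show that $\tau(Q)\le k$ when $\sigma(Q)=k<\infty$.

If $S$ is finite, Theorem~\ref{thm:sandwich}(b) with $L=S$ and $U\equiv k$ gives an admissible $F:S\to\{0,\dots,k\}$. Its $k$ summands from Lemma~\ref{lem:summands} have common zero set $Q$.

Now let $S$ be arbitrary, and consider the finite sublattices $S'$ that meet both $Q$ and $S\setminus Q$. Every finite subset of $S$ lies in one of them, because finitely generated distributive lattices are finite. The sublattice $Q\cap S'$ is decomposition closed in $S'$, and every split in $S'$ is a split in $S$. By the finite case, $Q\cap S'$ is the common zero set of $k$ modular functions $S'\to\{0,1\}$, some of which may be zero.

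Let $\Gamma(S')$ consist of the $k$-tuples of maps $S\to\{0,1\}$ whose restrictions to $S'$ have this property. It is a nonempty closed subset of the compact space $(\{0,1\}^S)^k$, and it shrinks as $S'$ grows. Hence some tuple lies in every $\Gamma(S')$. Its members are modular on $S$ and have common zero set $Q$.
\end{proof}

\section{Counting Values}\label{sec:values}

\subsection{Lemma 5 (Values within One Block)}

\begin{lemma}\label{lem:one}
If $Y$ is a piece, every admissible $F$ takes at least $p(Y)$ distinct positive values.
\end{lemma}

\begin{proof}
Let $Y\subset P=P_n$ and let $g$ be the weight of $F$. Say that a list $\mathcal Z$ of pieces of $P$ \emph{represents} a set $Y'\subseteq P$ if $\sum_{Z\in\mathcal Z}\one_Z-\one_{Y'}$ is constant on $P$. In that case $\one_{Y'}$ is order reversing, so $Y'$ is a downset. Since $g(P)=0$, we also have $g(Y')=\sum_{Z\in\mathcal Z}g(Z)$. If the list is nonempty, this sum is positive. Then $Y'$ is a piece and the sum is the value $F(\langle Y'\rangle_n)$.

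Take an optimal partition of $Y$, and list the sets $P\setminus C$ for every part $X$ and every component $C$ of $P\setminus X$. This list has $p(Y)$ members and represents $Y$. Two sets $Z,Z'$ \emph{cross} if $Z\cap Z'$, $Z\setminus Z'$, $Z'\setminus Z$ and $P\setminus(Z\cup Z')$ are all nonempty. Replacing two crossing members by their intersection and union gives another list of pieces representing $Y$, with larger $\sum|Z|^2$. We may therefore assume that no two members cross.

We claim that from any nonempty cross-free list representing a set $Y'$, one member can be deleted so that the remaining list still represents a set. Choose $W$ minimal under inclusion among the members and their complements in $P$. Every member $Z$ contains $W$ or misses it. Otherwise, as $Z$ and $W$ do not cross, $Z$ or $P\setminus Z$ would be a proper subset of $W$. Hence $\one_{Y'}$ is constant on $W$.

Let $Z$ be a member with $W\in\{Z,P\setminus Z\}$. Since $P$ is connected, there are $u<v$ with $u\in Z$ and $v\in P\setminus Z$. From $u$ to $v$ no indicator in the list increases, and $\one_Z$ decreases. Thus $u\in Y'$ and $v\notin Y'$. If $W=Z$, then $W\subseteq Y'$, and the list without $Z$ represents $Y'\setminus W$. If $W=P\setminus Z$, then $W\cap Y'=\emptyset$, and the list without $Z$ represents $Y'\cup W$. This proves the claim.

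Each deletion strictly lowers $\sum g(Z)$, so we obtain $p(Y)$ distinct positive values of $F$.
\end{proof}

\subsection{Lemma 6 (Values across Blocks)}

\begin{lemma}\label{lem:many}
If $D_s\cap P_n$ is a piece for exactly $m$ indices $n$, then $2\lambda(Q)\ge p(D_s)+m$.
\end{lemma}

\begin{proof}
Put $Y_n=D_s\cap P_n$, and let $M$ be the set of these $m$ indices. Fix $n\in M$ and an optimal partition of $Y_n$, with $a$ parts. Disjoint downsets have no comparabilities between them, so $a\le c(Y_n)$. For disjoint nonempty downsets of $P_n$, inequality \eqref{eq:components} reads $b(X)+b(X')\le b(X\cup X')+1$. Merging the parts one at a time gives
\begin{equation}\label{eq:two}
p(Y_n)\le b(Y_n)+a-1\le c(P_n\setminus Y_n)+c(Y_n)-1.
\end{equation}

Let $F$ be admissible, with weight $g$. For $n\in M$ and a nonempty union $W$ of components of $Y_n$, the set $D_s\cap(E_{n-1}\cup W)$ is a nonempty proper downset of $\hR$. Its weight is
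\[
\sum_{j\in M,\ j<n}g(Y_j)+g(W).
\]
Each component of $Y_n$ is a piece and so has positive weight. Taking $n\in M$ in increasing order and adding components to $W$ one at a time, we find $\sum_{n\in M}c(Y_n)$ distinct positive values of $F$.

Similarly, for a nonempty union $W$ of components of $P_n\setminus Y_n$, the nonempty proper downset $D_s\cup(E_n\setminus W)$ has weight
\[
\sum_{j\in M,\ j>n}g(Y_j)-g(W).
\]
These components have negative weights, with sum $-g(Y_n)$. Taking $n\in M$ in decreasing order, we find $\sum_{n\in M}c(P_n\setminus Y_n)$ distinct positive values.

Both counts are therefore at most $\lambda(Q)$. Add them and apply \eqref{eq:two} and \eqref{eq:additive}.
\end{proof}

\subsection{Lemma 7 (The Star Construction)}

Let $T$ be a finite poset, partitioned into a nonempty downset $T^-$ and a nonempty upset $T^+$. Let $w:T\to\mathbb Z_{>0}$. Attach to each $t\in T$ a set $A_t$ of $w(t)$ new points, its \emph{leaves}, and call $\{t\}\cup A_t$ a \emph{star}. Put $A^\pm=\bigcup_{t\in T^\pm}A_t$. Order $R_T=A^-\cup T\cup A^+$ by the transitive closure of the order of $T$ and the relations
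\[
A_t<t\ \ (t\in T^-),\qquad t<A_t\ \ (t\in T^+),\qquad A^-<T^+,\qquad T^-<A^+.
\]
The points of $A^-$ are minimal and those of $A^+$ are maximal. Let $S_T$ be the lattice of all downsets of $R_T$, and let $Q_T$ consist of the downsets that are unions of stars. For a real vector $x$ indexed by the leaves, set
\[
F_x(D):=\sum_{t\in T}\ \sum_{\ell\in A_t}x_\ell\,\big|\one_D(\ell)-\one_D(t)\big|.
\]
Write $\Sigma(A)=\{x(B):B\subseteq A\}$ for the set of subset sums of $x$ on $A$.

\begin{lemma}\label{lem:stars}
The set $Q_T$ is a decomposition-closed sublattice, and its admissible functions are the $F_x$ with $x\ge1$. The values of $F_x$ are the members of $\Sigma(A^-)\cup\Sigma(A^+)$ and the numbers
\begin{equation}\label{eq:middle}
x(A^-)-\sum_{t\in I\cap T^-}x(A_t)+\sum_{t\in I\cap T^+}x(A_t),\qquad I\text{ a downset of }T.
\end{equation}
\end{lemma}

\begin{proof}
Each $\ell\in A_t$ is comparable with $t$, so $\one_D(\ell)-\one_D(t)$ has constant sign and $F_x$ is modular. If $x\ge1$, then $F_x$ is $0$ on $Q_T$ and at least $1$ elsewhere. In particular, $Q_T$ is a decomposition-closed sublattice.

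List the stars along a linear extension of $T$ that begins with $T^-$. Their initial unions are downsets and form a maximal chain of $Q_T$. An admissible function vanishes on this chain, so its weights sum to zero on each star, and it equals $F_x$ for some real $x$. For $\ell\in A_t$, take the union of the stars before that of $t$. Add $\ell$ if $t\in T^-$, and add $\{t\}\cup(A_t\setminus\{\ell\})$ if $t\in T^+$. The result is a downset outside $Q_T$ with value $x_\ell$. Hence $x\ge1$.

A downset that misses $T^+$ also misses $A^+$, and its value lies in $\Sigma(A^-)$. All these sums occur, on the subsets of $A^-$. Dually, the downsets containing $T^-$ give exactly $\Sigma(A^+)$. Every other downset contains $A^-$ and misses $A^+$. The downsets with these two properties are the sets $A^-\cup I$, and their values are \eqref{eq:middle}.
\end{proof}

We call the following special case the \emph{chain example}. Let $T^-=\{t_0\}$, and let $T^+$ be a chain $t_1<\dots<t_J$ whose points are incomparable with $t_0$. Let $|A^-|=K$ and $|A^+|=K'$, where $J\le K'\le K$. By Lemma~\ref{lem:stars}, the set of values of $F_x$ is
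\begin{equation}\label{eq:chain}
\Sigma(A^-)\ \cup\ \Sigma(A^+)\ \cup\ \{x(A^-)+x(A_{t_1})+\dots+x(A_{t_j}):1\le j\le J\}.
\end{equation}
For $x\ge1$ the largest value is at least $K+K'$. There are at least $K$ positive values up to $x(A^-)$ and at least $J$ values above it. The choice $x\equiv1$ attains all these bounds, so
\begin{equation}\label{eq:pair}
\rho(Q_T)=K+K',\qquad\lambda(Q_T)=K+J.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
Theorem~\ref{thm:main} gives an admissible function with values in $\{0,\dots,\rho(Q)\}$, so $1\le\lambda(Q)\le\rho(Q)$. By Theorem~\ref{thm:main} and \eqref{eq:sigma}, there is an $s$ with $p(D_s)=\rho(Q)$. Let $m\ge1$ be as in Lemma~\ref{lem:many}. If $m\ge2$, that lemma gives $\lambda(Q)\ge\frac12\rho(Q)+1$. If $m=1$, Lemma~\ref{lem:one} gives $\lambda(Q)=\rho(Q)$, which is at least $\frac12\rho(Q)+1$ unless $\rho(Q)=1$. For $Q=\{\min S,\max S\}$ the blocks are $\{\bot\}$, $R$ and $\{\top\}$, so $m=1$.

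The pair $(1,1)$ occurs in the two-element lattice. Given integers with $\frac12\rho+1\le\lambda\le\rho$, put $K=\lceil\rho/2\rceil$, $K'=\lfloor\rho/2\rfloor$ and $J=\lambda-K$. Then $1\le J\le K'\le K$, and \eqref{eq:pair} realizes the pair $(\rho,\lambda)$.
\end{proof}

\section{Complexity}\label{sec:complexity}

\subsection{Lemma 8 (Few Subset Sums)}

\begin{lemma}\label{lem:sums}
If $K$ positive reals have fewer than $2K$ distinct subset sums, including $0$, then these sums form a progression $\{0,\delta,2\delta,\dots,m\delta\}$, where $\delta$ is the least of the $K$ numbers.
\end{lemma}

The elementary proof is in Appendix~\ref{app:classical}.

\subsection{Proof of Theorem~\ref{thm:complexity}}

\emph{The least range.} By Lemma~\ref{lem:blocks}(c), $\rho(Q)$ is the least $k$ in the linear system
\[
g(P)=0\ \ (P\text{ a block}),\qquad g(X)\ge1\ \ (X\text{ a piece}),\qquad g(D_s)\le k\ \ (s\in S).
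\]
A violated inequality can be found by optimizing a linear function over the downsets of a block, or of $\hR$, that contain one prescribed point and omit another. Each of these polynomially many problems is a minimum cut problem \cite{Picard}. The ellipsoid method \cite{GLS} therefore computes $\rho(Q)$ in polynomial time, along with a vertex $g$ of the feasible set for $k=\rho(Q)$. This set is bounded, and by Lemma~\ref{lem:bound} it is the polyhedron used in Section~\ref{sec:assembly} for $L=S$ and $U\equiv\rho(Q)$. Hence $g$ is integer valued. The flow construction in Appendix~\ref{app:classical} then gives the two-valued summands. There are polynomially many of them, since $\rho(Q)\le|\hR|$ by \eqref{eq:two}.

\medskip
\emph{The number of values.} We reduce from the clique problem. Take a simple graph with $n$ vertices and $e$ edges, and an integer $k$. We may assume that $2\le k<n$ and $\binom k2\le e$. Put
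\[
K=3n(e+1),\qquad\theta=2K-3e-3(e+1)k+3\tbinom k2,\qquad V=\{0,1,\dots,2K\}\setminus\{K+1,K+2,\theta\}.
\]
Then $K+6\le\theta<2K$ and $|V|=2K-2$. We use the star construction twice.

The first poset is the chain example with $K'=K$ and $J=K-3$, where $w(t_1),\dots,w(t_J)$ are the successive differences of $V\cap[K,2K]$. Thus $w(t_1)=3$, and for $x\equiv1$ the set \eqref{eq:chain} is $V$.

In the second, $T^-$ is the vertex set of the graph, with $w=3(e+1)$ on each vertex. The set $T^+$ consists of the edges, each placed above its two ends and given $w=3$, and one isolated point $z$ with $w(z)=K-3e$. Again $|A^-|=|A^+|=K$. Let $x\equiv1$, and let a downset $I$ contain $i$ vertices and $j$ edges. If $z\notin I$, the number \eqref{eq:middle} is at most $K$. If $z\in I$, it is
\[
2K-3e-3(e+1)i+3j.
\]
This is a multiple of $3$ in $[0,2K]$. It equals $\theta$ exactly when $j-\binom k2=(e+1)(i-k)$. As $|j-\binom k2|\le e$, this means $i=k$ and $j=\binom k2$. So for $x\equiv1$ all values on the second lattice lie in $V$ if and only if the graph has no $k$-clique.

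Let $R$ be the poset obtained by placing the second $R_T$ entirely above the first. Let $S$ be its lattice of downsets, and let $Q$ consist of the downsets that are unions of stars. Then $S$ consists of the two lattices $S_T$ glued at an element of $Q$. Its admissible functions are given by an arbitrary $x\ge1$ on each of the two posets. Both $R$ and a maximal chain of $Q$ can be written down in polynomial time. We claim that
\[
\lambda(Q)\le2K-3\quad\Longleftrightarrow\quad\text{the graph has no $k$-clique.}
\]

If there is no $k$-clique, take $x\equiv1$ throughout. The set of values is then $V$.

Conversely, let an admissible $F$ have a set of values $W$ with $|W|\le2K-2$. By Lemma~\ref{lem:sums}, the subset sums on each of the four sets $A^\pm$ form a progression. In the first poset, $\Sigma(A^-)$ has at least $K+1$ members, and the last set in \eqref{eq:chain} supplies $K-3$ larger values. These must exhaust $W$. In particular $|\Sigma(A^-)|=K+1$, so $x$ is constant on $A^-$, and this constant is the least positive value of $F$. Divide $F$ by it. The function remains admissible, now with $x\equiv1$ on this $A^-$, and $W$ has no member strictly between $K$ and $K+d$, where $d=x(A_{t_1})$.

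A progression in $W$ that starts at $0$ and has step less than $d$ cannot pass $K$. If it is the set of subset sums of $K$ numbers, each at least $1$, then all those numbers equal $1$. This applies to $A^+$ in the first poset, where the step is at most $d/3$. Hence $W=V$ and $d=3$. It then applies to both sets $A^\pm$ in the second poset, where the step is at most $2K/K=2$. Thus $x\equiv1$ throughout. Since $\theta\notin W$, the graph has no $k$-clique. \qed

\section{Closing Remarks}\label{sec:closing}

Decompositions determine both which sets are minimizer sets and how long a scale each one requires. The first fact is the theorem of Alkan and Yildiz \cite{AY}, whose definition suggested the splitting operation. In polyhedral terms it describes the faces of the order polytope, which were studied by Geissinger \cite{Geissinger} and Stanley \cite{Stanley}. Decomposition-closed sublattices also appear under the name \emph{embedded sublattices}; see \cite{Wagner} and \cite[Section~2.3]{CFS}.

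The construction in \cite{AY} uses spanning trees of Hasse diagrams, and it can exceed the optimum by an arbitrarily large factor. Let $R$ consist of a least point, a greatest point and $n\ge2$ incomparable points between them, and let $Q=\{\min S,\max S\}$. The indicator function of $S\setminus Q$ is modular, so $\rho(Q)=1$. The function of \cite{AY} counts the tree edges that leave a downset. For any spanning tree, it equals $1$ on the downset formed by the least point and the middle points joined only to it. It equals $n$ on the downset formed by the least point and the middle points joined only to the greatest.

The closest earlier integrality result for modular functions is Dobbertin's proof \cite{Dobbertin} of Geissinger's conjecture that the polytope of $[0,1]$-valued modular functions has $\{0,1\}$-valued vertices. Chappell, Friedl and Sanyal \cite{CFS} relate this polytope to double order polytopes and alternating chains, which correspond to the two-colored paths in Appendix~\ref{app:classical}. Those results impose no margin outside a prescribed zero set. We know of no earlier treatment of $\rho$, $\sigma$ or $\lambda$.

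The tools in Lemma~\ref{lem:bound}, namely counting the components of a complement and maximizing over partitions, come from work on directed cuts and supermodular functions \cite{FST,FT}. The case $Q=\{\min S,\max S\}$ of Theorem~\ref{thm:main} is closely related to the Lucchesi--Younger theorem \cite{LY} for the digraph of comparabilities. For general $Q$ the blocks interact, because the order of $R$ restricts which pieces can occur in one downset. Encoding cliques by downsets of vertices and edges, as in Section~\ref{sec:complexity}, is a standard device for partially ordered knapsack problems \cite{JN}.

To recover Dilworth's theorem \cite{Dilworth}, form $R$ by substituting a two-element chain for each point of a nonempty finite poset $T$. Let $Q$ consist of the downsets that divide none of these pairs. The pairs divided by a downset form an antichain of $T$, and every antichain arises. A modular function vanishing on $Q$ sums a weight on $T$ over this antichain. It is $\{0,1\}$-valued exactly when that weight is the indicator of a chain. Thus $\rho(Q)$ is the width of $T$, and $\tau(Q)$ is the least number of chains covering $T$.

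Theorems~\ref{thm:values} and~\ref{thm:complexity} give a polynomial-time approximation of $\lambda(Q)$ within a factor of two. We do not know whether a smaller factor is possible, or whether $\lambda(Q)\le k$ can be decided in polynomial time for every fixed $k$.

\appendix

\section{Proofs of Lemmas~\ref{lem:summands} and~\ref{lem:sums} (Standard Facts)}\label{app:classical}

\begin{proof}[Proof of Lemma~\ref{lem:summands}]
Consider the acyclic digraph on $\hR$ with an arc $u\to v$ whenever $u<v$. The sets that no arc enters are the downsets. By the integer form of Gale's theorem \cite{Gale}, an integer weight that is nonnegative on all downsets is the net outflow of a nonnegative integer flow.

Let $F:S\to\{0,\dots,k\}$ be modular. Apply this fact to the weights of $F$ and of $k-F$, and color the units of the two flows red and blue. Their sum has net outflow $k$ at $\bot$, $-k$ at $\top$ and $0$ elsewhere. It therefore decomposes into $k$ paths from $\bot$ to $\top$, with each arc of each path colored.

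Each path leaves each $D_s$ exactly once and never enters it. Let $G_i(s)=1$ if the $i$th path leaves $D_s$ by a red arc, and $G_i(s)=0$ otherwise. Then $G_i$ is the modular function whose weight is the net outflow of the red arcs of that path. These weights add up to the weight of $F$, so $F=G_1+\dots+G_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sums}]
Let the numbers be $\delta=x_1\le\dots\le x_K$, and let $\Sigma_i$ be the set of subset sums of the first $i$. Suppose that some $\Sigma_i$ is not a progression with step $\delta$, and take the first such $i$. Then $i\ge2$ and $|\Sigma_{i-1}|\ge i$. The progressions $\Sigma_{i-1}$ and $x_i+\Sigma_{i-1}$ are disjoint, since otherwise their union $\Sigma_i$ would be a progression with step $\delta$. Hence $|\Sigma_i|\ge2i$ and $x_i>\delta$. Each $j>i$ contributes at least two new sums, $x_1+\dots+x_j$ and $x_2+\dots+x_j$, because both exceed $\max\Sigma_{j-1}$. Thus $|\Sigma_K|\ge2K$.
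\end{proof}

\section{A Modular Counterexample}\label{app:counter}

The definition of $\rho(Q)$ makes sense in any lattice, but its value need not be an integer.

\begin{proposition}
There is a finite modular lattice with a decomposition-closed sublattice $Q$ such that $\rho(Q)=7/2$.
\end{proposition}

\begin{proof}
Form a modular lattice $M$ of length $5$ by identifying the top of the subspace lattice of $\mathbb F_2^2$ with the bottom of the subspace lattice of $\mathbb F_2^3$. Fix an atom $a$ of $M$, and let $B=\{0,y_1,y_2,1\}$ be the four-element Boolean lattice. Put
\[
S=\{(x,y)\in M\times B:\ x\le a\ \text{ or }\ y=1\},\qquad Q=\{(0,1),(1,1)\}.
\]
Then $S$ is a sublattice of $M\times B$, so it is modular.

On a subspace lattice, a modular function takes the same value on any two atoms, since they have a common complement in their join. By induction it is an affine function of the dimension. Hence, for admissible $F$, the function $x\mapsto F(x,1)$ takes the values
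\[
0,\quad\tfrac32\beta,\quad3\beta,\quad2\beta,\quad\beta,\quad0
\]
on the six ranks of $M$, for some $\beta\ge1$. Using modularity twice, together with $F(0,1)=0$, we get
\[
F(a,0)=F(a,1)+F(0,0)=\tfrac32\beta+F(0,y_1)+F(0,y_2)\ge\tfrac72.
\]
Conversely, take the displayed function of $x$ with $\beta=1$ and add the corank of $y$ in $B$. This modular function vanishes on $Q$, is at least $1$ elsewhere, and has maximum $7/2$ on $S$. Its existence also shows that $Q$ is decomposition closed.
\end{proof}

\section{A Worked Example}\label{app:example}

Take the chain example with $K=K'=2$ and $J=1$. Its poset consists of three two-element antichains,
\[
\{a_1,a_2\}<\{t_0,t_1\}<\{z_1,z_2\},
\]
and its stars are $\{a_1,a_2,t_0\}$ and $\{t_1,z_1,z_2\}$. The lattice $S$ is the stack of three squares in Figure~\ref{fig:example}. Here $Q=\{\min S,\,q,\,\max S\}$, where $q=\{a_1,a_2,t_0\}$.

\begin{figure}[h]
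\centering
\begin{tikzpicture}[scale=0.75,
 v/.style={circle,draw,inner sep=2pt},
 m/.style={circle,draw,fill=gray!30,inner sep=2pt}]
\node[m] (b) at (0,0) {$0$};
\node[v] (a1) at (-1,1) {$1$};
\node[v] (a2) at (1,1) {$1$};
\node[v,label=right:{$\ s\wedge q$}] (x) at (0,2) {$2$};
\node[m,label=left:{$q$}] (q) at (-1,3) {$0$};
\node[v,label=right:{$s$}] (s) at (1,3) {$4$};
\node[v,label=right:{$\ s\vee q$}] (y) at (0,4) {$2$};
\node[v] (z1) at (-1,5) {$1$};
\node[v] (z2) at (1,5) {$1$};
\node[m] (t) at (0,6) {$0$};
\draw (b)--(a1)--(x)--(q)--(y)--(z1)--(t);
\draw (b)--(a2)--(x)--(s)--(y)--(z2)--(t);
\end{tikzpicture}
\caption{An optimal admissible function. The elements of $Q$ are shaded.}
\label{fig:example}
\end{figure}

The element $s=\{a_1,a_2,t_1\}$ splits into $s\wedge q$ and $s\vee q$. The former splits into the two atoms, whose meet lies in $Q$. The latter splits into the two coatoms, whose join lies in $Q$. Hence $\sigma_Q(s)\ge4$.

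For the matching upper bound, consider the following four conditions on a downset $D$:
\[
a_i\in D\text{ and }t_0\notin D\quad(i=1,2),\qquad\qquad t_1\in D\text{ and }z_i\notin D\quad(i=1,2).
\]
Their indicator functions are modular and have common zero set $Q$. Their sum is the function in the figure. Therefore $\rho(Q)=\tau(Q)=\sigma(Q)=4$.

This function omits the value $3$, and $\lambda(Q)=3$ by \eqref{eq:pair}. Thus $Q$ can be selected with the four scores $0,1,2,4$, but not with four equally spaced scores.

\end{document}
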